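# Graph Attention Networks On Dependent Time Series: Generalization Guarantees With The Sharp Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate time series forecasting (MTSF) models are trained on windows cut from one trajectory, so their samples are dependent. Zhang, Li and Liu (2024) bounded the generalization error of a norm-bounded graph attention network (GAT) for MTSF by order $N_e^LK^{L-1}\sqrt L\,B\prod_lM_l/\sqrt n$, assuming i.i.d. samples. We remove this assumption and require neither stationarity nor mixing. For the squared, absolute and quantile losses, we prove a bound of order
$$BK^{(L-1)/2}\prod_lM_l\cdot\frac{L^2\ln n\,\ln(L\ln n)}{\sqrt n}.$$
It does not depend on the widths or on the number of neighbors $N_e$, and it halves the exponent of the number of heads $K$. A lower bound shows that, at every fixed depth $L\ge2$, it is optimal up to a factor $\ln\ln n$. Dependence therefore costs one logarithm, whereas layerwise contraction loses logarithms in every layer. A weaker bound covers trainable attention and general Lipschitz losses.

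## 1 INTRODUCTION AND BACKGROUNDS

Traffic, weather and financial data consist of many series that influence one another. A GAT (Veličković et al., 2018) forecasts them by treating each series as a node and repeatedly taking weighted averages over neighbors. Zhang et al. (2024) analyzed GATs with Frobenius-bounded weights by the peeling method of Golowich et al. (2018). Their Theorems 3.2 and 4.2 give the generalization error
$$\mathcal O\Big(\big(N_e^LK^{L-1}\sqrt{L-1}\,BM_1\cdots M_L+\sqrt{\ln(2/\delta)}\big)\,n^{-1/2}\Big).\tag{1}$$
The proof needs i.i.d. samples, which consecutive windows of a time series rarely are.

Other norm-based bounds for attention concern independent samples (Edelman et al., 2022; Trauger & Tewari, 2024) or transduction on a fixed graph (Wang et al., 2026). Analyses of deep networks on dependent data usually assume mixing (Kohler et al., 2026).

Without mixing, the appropriate tool is the sequential Rademacher complexity of Rakhlin et al. (2015), applied to forecasting by Kuznetsov & Mohri (2015). The closest earlier result is the bound of Rakhlin et al. for $\ell_1$-bounded networks. It rests on a contraction inequality that loses $\ln^{3/2}n$ in each layer. Doron-Arad et al. (2026) also peel layer by layer, with factors that depend on the width. We avoid contraction and determine the true power of the logarithm for Frobenius-bounded networks.

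Our proof uses several known ideas. Daniely & Granot (2019) bound complexity through cheaply described unbiased estimators. Daniely & Granot (2024) estimate a single unit by a randomized telescoping sum, a device also found in Rhee & Glynn (2015). Sampling paths and hidden units appears in Barron & Klusowski (2018) and Shamir (2026). Gaussian perturbation and PAC-Bayesian chaining go back to Langford & Shawe-Taylor (2002) and Audibert & Bousquet (2007). The new ingredients are the use of sketches of the whole network as control variates along a random path, and a lower bound built from two nested merging games.

Our main **contributions** are the following.

- We prove a generalization bound for GATs of any depth on arbitrary stochastic processes, with no dependence on the graph or the widths (Theorems 3.1 and 3.2).
- We show that its factors $BK^{(L-1)/2}\prod_lM_l$ and $\ln n/\sqrt n$ are jointly necessary at every depth $L\ge2$.
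- We extend the analysis to attention scores that are trained with the weights (Theorem 4.1).

## 2 PRELIMINARIES

### 2.1 Problem Formulation And The Graph Structure

The $N$ series are the nodes of a graph. An input $\mathbf X\in\mathbb R^{N\times D}$ has rows $\mathbf x_i$ with $\|\mathbf x_i\|\le B$. A label $\mathbf Y$ has rows $\mathbf y_i\in\mathbb R^C$, the next $C$ values of each series. The sample $(\mathbf X_t,\mathbf Y_t)_{t\le n}$ is an arbitrary process adapted to a filtration $(\mathcal H_t)$.

### 2.2 GATs Model

Let $\sigma$ be 1-Lipschitz and positively homogeneous. With $\mathbf Z_{(0)}=\mathbf X$, the network is
$$\mathbf Z_{(l)}=\oplus_{k=1}^K\sigma\big(\mathbf P_{(l,k)}\mathbf Z_{(l-1)}\mathbf W_{(l,k)}\big)\quad(l<L),\qquad f(\mathbf X)=\mathbf P_{(L)}\mathbf Z_{(L-1)}\mathbf W_{(L)}.\tag{2}$$
Here $\oplus$ is concatenation and the attention matrices $\mathbf P$ are row-stochastic.

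In Section 3 the attention matrices may vary arbitrarily with the sample, the layer and the head, but not with the weights. We regard them as part of the input $\mathbf X$. This is the setting of the proof of (1), which treats the attention coefficients as constants in its contraction steps. Section 4 lets them depend on the weights.

### 2.3 The Empirical Risk Framework for Dependent Data

The loss $g(\mathbf v,\mathbf y)\in[0,1]$ is $L_g$-Lipschitz in $\mathbf v$. It is *convex separable* if $g(\mathbf v,\mathbf y)=\sum_cg_c(v_c,\mathbf y)$ with every $g_c(\cdot,\mathbf y)$ convex. The squared, absolute and quantile losses on bounded ranges have this form after rescaling.

Let $f_i$ be row $i$ of $f$, and put $g_f(\mathbf X,\mathbf Y)=\frac1N\sum_ig(f_i(\mathbf X),\mathbf y_i)$. The generalization error of a class $\mathcal F$ is
$$\Delta_n=\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\Big(\mathbb E[g_f(\mathbf X_t,\mathbf Y_t)\mid\mathcal H_{t-1}]-g_f(\mathbf X_t,\mathbf Y_t)\Big).$$
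For i.i.d. samples and their natural filtration, this is the quantity bounded in (1).

### 2.4 The Sequential Rademacher Complexity

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. A *tree* is a sequence of points $z_t=z_t(\epsilon_1,\dots,\epsilon_{t-1})$. For a class $\mathcal A$ of real functions,
$$\mathfrak R_n(\mathcal A)=\sup_{\text{trees}}\mathbb E\sup_{F\in\mathcal A}\frac1n\sum_{t=1}^n\epsilon_tF(z_t).$$
We use two elementary facts.

- **(R1)** Adding the same function to every $F$ leaves $\mathfrak R_n$ unchanged.
- **(R2)** Replacing each $F$ by $z\mapsto\int F\,d\pi_z$, for probability measures $\pi_z$ not depending on $F$, does not increase $\mathfrak R_n$. To see this, draw a point independently at each vertex of the tree and apply Jensen's inequality.

## 3 GENERALIZATION BOUND FOR THE GAT MODEL

### 3.1 Notation

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We assume $n\ge16$ and write $\ell_n=\ln n\ln\ln n$. For a random variable $U$, let $\|U\|_{\rm rms}=(\mathbb EU^2)^{1/2}$.

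### 3.2 Function Class of GAT

Fix $L\ge2$ and any widths. As in Zhang et al. (2024), $\mathcal F$ consists of the networks (2) in which $\|\mathbf W_{(l,k)}\|_F\le M_l$ for $l<L$ and every column of $\mathbf W_{(L)}$ has norm at most $M_L$. Put
$$R_0=B,\qquad R_l=\sqrt KM_lR_{l-1},\qquad \Gamma=M_LR_{L-1}=BK^{(L-1)/2}M_1\cdots M_L.$$
All outputs $f_i^c(\mathbf X)$ lie in $[-\Gamma,\Gamma]$ (§A), so the assumptions on $g$ are needed only for $\mathbf v\in[-\Gamma,\Gamma]^C$. For $c\le C$, define
$$\mathcal F^c=\{(\mathbf X,i)\mapsto f_i^c(\mathbf X)\},\qquad\mathcal F^c_{\rm cvx}=\{(\mathbf X,i,\varphi)\mapsto\varphi(f_i^c(\mathbf X))\}.$$
Both classes are indexed by $f\in\mathcal F$. The argument $\varphi$ ranges over convex 1-Lipschitz functions on $[-\Gamma,\Gamma]$.

We call $\mathcal F$ a *wide ReLU class* if $\sigma$ is the ReLU, $D\ge2\sqrt n+1$, each first-layer head has more than $n^2$ units, and every other hidden head has at least two.

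### 3.3 Bounds on the Sequential Rademacher Complexity of GAT Class

**Theorem 3.1** (Sequential complexity of the GAT class).

*(a) For all graphs, widths and input dimensions,*
$$\mathfrak R_n(\mathcal F^c)\le\mathfrak R_n(\mathcal F^c_{\rm cvx})\lesssim\Gamma\,\frac{L^2\ln n\,\ln(L\ln n)}{\sqrt n}.$$

*(b) There is a universal $n_0$ such that, for $n\ge n_0$, every wide ReLU class with $L\ge3$ satisfies $\mathfrak R_n(\mathcal F^c)\gtrsim\Gamma\ln n/\sqrt n$.*

Part (a) is proved in §A and part (b) in §B.

### 3.4 Generalization Error Bound of the GAT Class for MTSF

**Theorem 3.2** (Generalization under arbitrary dependence).

*(a) Let $g$ be convex separable. For every adapted process and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta_n\lesssim CL_g\Gamma\,\frac{L^2\ln n\,\ln(L\ln n)}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}n}.$$

*(b) Let $n\ge n_0$, $C=1$ and $g(v,y)=|v-y|/(2\Gamma)$. For every graph and every wide ReLU class with $L\ge2$, there is a process with*
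$$\mathbb E\Delta_n\gtrsim L_g\Gamma\,\frac{\ln n}{\sqrt n}.$$

The factor $CL_g$ is also present in the proof of (1). Relative to (1), part (a) drops the i.i.d. assumption and the exponential factor $N_e^LK^{(L-1)/2}$, and pays $L^{3/2}\ln n\ln(L\ln n)$. By part (b), (1) itself fails for dependent data.

The logarithm in (b) is caused by dependence. This follows from a routine refinement of the peeling argument, which we record for comparison.

**Proposition 3.3.** *For nonrandom points $z_1,\dots,z_n$, we have $\mathbb E\sup_{F\in\mathcal F^c}\frac1n\sum_t\epsilon_tF(z_t)\le2\Gamma\sqrt{L/n}$.*

Both results are proved in §C.

When label windows overlap, one may prefer to condition on $\mathcal H_{t-h}$ for a lag $h$ dividing $n$. Applying Theorem 3.2(a) to each residue class modulo $h$ gives the same bound with $n/h$ and $\delta/h$ in place of $n$ and $\delta$, provided $n/h\ge16$.

## 4 EXTENSION TO TRAINABLE ATTENTION AND GENERAL LOSSES

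Now replace each $\mathbf P$ in (2) by the row-stochastic matrix
$$p(i,i')\propto\mathbf P(i,i')\exp\phi\big(\langle\mathbf W\mathbf a,\mathbf z^i_{(l-1)}\rangle+\langle\mathbf W\mathbf a',\mathbf z^{i'}_{(l-1)}\rangle\big).$$
Here $\mathbf z^i_{(l-1)}$ is row $i$ of $\mathbf Z_{(l-1)}$, $\mathbf W$ is the weight matrix of the head, $\mathbf a,\mathbf a'$ are its trainable attention vectors, and $\phi$ is a fixed 1-Lipschitz function. The model of Veličković et al. (2018) takes $\phi$ to be the leaky ReLU and $\mathbf P$ uniform on neighborhoods.

In layer $l$ we require $\|\mathbf W\mathbf a\|,\|\mathbf W\mathbf a'\|\le S_l/R_{l-1}$, and we put $S=\sum_lS_l$.

**Theorem 4.1.** *For this class, every $L_g$-Lipschitz loss with values in $[0,1]$ and every adapted process, with probability at least $1-\delta$,*
$$\Delta_n\lesssim CL_g\Gamma\,e^{7S}\,\frac{L\sqrt{\ell_n+KL}\,\ln n}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}n}.$$
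*If $S=0$, which is the class of Section 3, the term $KL$ can be deleted.*

The power of $\ln n$ is now $3/2$, again at every depth, and the graph still does not enter. The proof is in §D.

## 5 DISCUSSION

Three gaps remain. The two parts of Theorem 3.2 differ by $L^2\ln(L\ln n)$. In Theorem 4.1 we do not know whether the exponent $3/2$ can be lowered to $1$, and we have not optimized the factor $e^{7S}$. Finally, $\Delta_n$ concerns the conditional risks along the observed trajectory. A guarantee beyond time $n$ also requires control of the drift of the process, as in Kuznetsov & Mohri (2015).

# Supplementary Material

## A Proof of Theorem 3.1(a)

We may assume $L\le n$, since otherwise the bound is trivial. The plan is to write the network, up to a small error, as a sum of expectations of about $\ln n$ estimators. Estimator $j$ has information cost of order $4^j\ell_n$. The key point is that the second moments, multiplied by $4^j$, have a sum that does not grow with $n$.

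**Step 1: A normal form.** A *unit* $a$ of layer $l<L$ is a nonzero column $\mathbf w_a$ of some $\mathbf W_{(l,k)}$. Put
$$\mathbf P_a=\mathbf P_{(l,k)},\qquad\omega_a=\mathbf w_a/\|\mathbf w_a\|,\qquad q_l(a)=\|\mathbf w_a\|^2/(KM_l^2).$$
Where necessary, add a dummy unit with $\omega_a=0$ and no outgoing weights, so that every head has mass exactly $1/K$. Then $q_l$ is a probability distribution, and *the head of $a\sim q_l$ is uniform for every network*. The units of layer $L$ are the columns of $\mathbf W_{(L)}$, with $\omega_a=\mathbf w_a/M_L$ and $\mathbf P_a=\mathbf P_{(L)}$.

For a unit $a$ of layer $l$, define
$$v_a(i)=\langle\omega_a,\mathbf z^i_{(l-1)}\rangle/R_{l-1},\qquad u_a(i)=\sum_{i'}\mathbf P_a(i,i')v_a(i').$$
By homogeneity, coordinate $a$ of $\mathbf z^i_{(l)}$ equals $R_l\sqrt{q_l(a)}\,\sigma(u_a(i))$. For $b$ in layer $l+1$, put $H(b,a)=\omega_{b,a}/\sqrt{q_l(a)}$. Then
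$$v_b(i)=\mathbb E_{a\sim q_l}\big[H(b,a)\sigma(u_a(i))\big],\qquad\mathbb E_{a\sim q_l}H(b,a)^2\le1.\tag{3}$$
By induction, $|u_a|,|v_a|\le1$. Moreover $f_i^c=\Gamma u_b(i)$ for the $c$-th output unit $b$.

**Step 2: Gaussian messages.** A *message* is a random pair $\xi=(\zeta,\mu+\gamma)$ generated from the network, with the following properties:

- the law of $\zeta$ does not depend on the network;
- $\mu$ is a random vector of fixed dimension;
- $\gamma$ is a standard Gaussian vector independent of $(\zeta,\mu)$.

The *cost* of the message is $\mathbb E\|\mu\|^2$. To *send $\mathbf w$ with noise $\eta$* is to append $\mathbf w/\eta$ to $\mu$. The receiver then sees $\mathbf w+\eta\gamma'$, with $\gamma'$ standard Gaussian. A *decoder* is a function of $\xi$ and a point $z$ that does not otherwise depend on the network.

Let $Q_0$ be the law of $(\zeta,\gamma)$. By convexity of relative entropy, $\mathrm{KL}(\mathrm{Law}(\xi)\,\|\,Q_0)$ is at most half the cost.

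**Lemma A.1.** *Suppose that for $j=0,\dots,J$ there are messages $\xi_j$ of cost at most $I_j>0$ and decoders $\psi_j$ such that, for every $F\in\mathcal A$ and every $z$,*
$$\Big|F(z)-\sum_j\mathbb E\psi_j(\xi_j,z)\Big|\le\beta,\qquad\sum_jI_j\,\mathbb E\psi_j(\xi_j,z)^2\le V.$$
*Then $\mathfrak R_n(\mathcal A)\le\beta+\sqrt{(J+1)V/n}$.*

*Proof.* Fix a tree and $\lambda>0$, and put $\lambda_j=\lambda I_j$. With $Q_{0,j}$ the reference law of message $j$, define
$$\Xi_j=\mathbb E_{\xi\sim Q_{0,j}}\exp\sum_t\Big(\lambda_j\epsilon_t\psi_j(\xi,z_t)-\tfrac12\lambda_j^2\psi_j(\xi,z_t)^2\Big).$$
Since $z_t$ is predictable and $\cosh x\le e^{x^2/2}$, we have $\mathbb E_\epsilon\Xi_j\le1$, and hence $\mathbb E_\epsilon\ln\Xi_j\le0$.

For every $\epsilon$ and every $F$, the inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^h$ gives
$$\sum_t\epsilon_t\mathbb E\psi_j(\xi_j,z_t)\le\frac{\lambda I_j}2\sum_t\mathbb E\psi_j(\xi_j,z_t)^2+\frac1{2\lambda}+\frac{\ln\Xi_j}{\lambda_j}.$$
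Sum over $j$, take the supremum over $F$, and average over $\epsilon$. This yields $n\mathfrak R_n\le n\beta+\lambda nV/2+(J+1)/(2\lambda)$. Now optimize $\lambda$. ∎

**Step 3: Gates change at few scales.** Fix real numbers $u_1,\dots,u_L$ and 1-Lipschitz positively homogeneous functions $\sigma_1,\dots,\sigma_L$. Put $\eta_j=2^{-j}$, and let $r$ be the least odd integer with $r\ge4+\log_2(LJ)$.

For $0\le j\le J$, let $\tilde u_{l,j}$ be the median of $r$ independent estimates of $u_l$, each with rms error at most $\eta_j/8$. Define
$$s_{l,j}=\frac{\sigma_l(\tilde u_{l,j})}{\tilde u_{l,j}}\mathbf 1\{|\tilde u_{l,j}|\ge\eta_j\},\qquad G_{l,j}=\prod_{l'=l}^Ls_{l',j},\qquad\partial_{l,j}=G_{l,j}-G_{l,j-1}\quad(j\ge1).$$
Thus $|s_{l,j}|\le1$, $G_{L+1,j}=1$ and $\partial_{L+1,j}=0$.

**Lemma A.2.** *(a) For $j\ge1$, $\mathbb E|s_{l,j}u_l-\sigma_l(u_l)|\lesssim\eta_j$.*

*(b) Let $\bar u_{l,j}$ and $\bar\sigma_{l,j}$ be independent of the medians and estimate $u_l$ and $\sigma_l(u_l)$ with rms error at most $\eta_j$. Put $T_{l,j}=\partial_{l,j}\bar u_{l,j}-\partial_{l+1,j}\bar\sigma_{l,j}$. Then, for every $l$,*
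$$\sum_{j=1}^J\eta_j^{-2}\,\mathbb ET_{l,j}^2\lesssim1.$$

*Proof.* If a median is far from $u_l$, then so are at least half of the estimates. Hence Chebyshev's inequality gives, for $x\ge1$,
$$\mathbb P\big(|\tilde u_{l,j}-u_l|\ge x\eta_j/2\big)\le2^r(16x^2)^{-r/2}\le x^{-4}/(LJ).$$
Let $\Lambda_j$ be the maximum of $1$ and the numbers $2|\tilde u_{l,j'}-u_l|/\eta_{j'}$, over $l\le L$ and $j'\in\{j-1,j\}$. A union bound gives
$$\mathbb E\big[\Lambda_j^2\mathbf 1\{\Lambda_j>1\}\big]\lesssim1/J.\tag{4}$$

If $s_{l,j'}u_l\ne\sigma_l(u_l)$, then either $|\tilde u_{l,j'}|<\eta_{j'}$, or $\tilde u_{l,j'}$ and $u_l$ have opposite signs. In both cases $|u_l|\le\eta_{j'}+|\tilde u_{l,j'}-u_l|$. Therefore
$$|s_{l,j'}u_l-\sigma_l(u_l)|\le6\Lambda_j\eta_j\qquad(j'=j-1,j).$$
This proves (a).

For (b), use the identity
$$\partial_{l,j}u_l-\partial_{l+1,j}\sigma_l(u_l)=G_{l+1,j}\big(s_{l,j}u_l-\sigma_l(u_l)\big)-G_{l+1,j-1}\big(s_{l,j-1}u_l-\sigma_l(u_l)\big).$$
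Together with the previous bound, it shows that
$$\mathbb E[T_{l,j}^2\mid\text{medians}]\lesssim\Lambda_j^2\eta_j^2\,\mathbf 1\{\partial_{l,j}\ne0\text{ or }\partial_{l+1,j}\ne0\}.$$
By (4), the events $\{\Lambda_j>1\}$ contribute $\mathcal O(1)$ to the sum in (b).

Suppose now that $\Lambda_j=1$, and let $u_*=\min_{l'\ge l}|u_{l'}|$. If $u_*\ge3\eta_j$, every factor of $G_{l,j}$ and of $G_{l,j-1}$ equals the true slope $\sigma_{l'}(u_{l'})/u_{l'}$. If $u_*<\eta_j/2$, both products vanish. So $\partial_{l,j}\ne0$ requires $\eta_j/2\le u_*<3\eta_j$, which holds for at most three values of $j$. The same applies to $\partial_{l+1,j}$. ∎

Only the joint law at each fixed $j$ matters in this lemma, so all estimates may be redrawn for every $j$.

**Step 4: One unit.**

**Lemma A.3.** *Let $0<\beta\le1/16$. A vector $\mathbf w$ has a message of cost $\lesssim\ln(1/\beta)\ln\ln(1/\beta)\|\mathbf w\|^2$ and a decoder $\hat\sigma$ such that, for all $\mathbf y$,*
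$$|\mathbb E\hat\sigma(\mathbf y)-\sigma(\langle\mathbf w,\mathbf y\rangle)|\le\beta\|\mathbf y\|,\qquad\mathbb E\hat\sigma(\mathbf y)^2\le2\langle\mathbf w,\mathbf y\rangle^2+\tfrac12\|\mathbf y\|^2.$$

*Proof.* We define $\hat\sigma$ on unit vectors and extend it homogeneously. Let $u=\langle\mathbf w,\mathbf y\rangle$. Sending $\mathbf w$ with noise $\eta$ gives an unbiased estimate of $u$ with rms error $\eta$.

Apply Step 3 with $L=1$ and $J$ a large enough multiple of $\ln(1/\beta)$. Using $2r+1$ transmissions of total cost $\lesssim r\eta_j^{-2}\|\mathbf w\|^2$, the decoder can form $T_j=(s_j-s_{j-1})\bar u_j$. Here $s_{-1}=0$.

Record in $\zeta$ independent coins $\chi_j\in\{0,1\}$ with $\mathbb P(\chi_j=1)=\eta_j^2$. Make the transmissions of level $j$ if $\chi_j=1$, and send zeros otherwise. The total cost is $\lesssim Jr\|\mathbf w\|^2$.

Let $U=\sum_{j=0}^J\chi_j\eta_j^{-2}T_j$. Then $\mathbb EU=u\,\mathbb Es_J$. This has modulus at most $|u|$, and it is within $\beta$ of $\sigma(u)$ by Lemma A.2(a). The levels are independent, so Lemma A.2(b) gives
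$$\operatorname{Var}U\le\sum_j\eta_j^{-2}\mathbb ET_j^2\le u^2+c_0$$
for a universal $c_0$. Average $\lceil2c_0\rceil$ independent copies of $U$. ∎

**Step 5: A sketch of the network.**

**Lemma A.4.** *Let $n^{-2}\le\eta\le1$. There is a message, the sketch of accuracy $\eta$, of cost $\lesssim L^2\ell_n/\eta^2$. For each unit $a$ there is a supplement to it of cost $\lesssim L\ell_n/\eta^2$. From the sketch, the supplement and the head of $a$, a decoder computes $\bar u_a(i)$ and $\bar\sigma_a(i)$ with the following properties, for every input and node.*

*(i) They estimate $u_a(i)$ and $\sigma(u_a(i))$ with rms error at most $\eta$.*

*(ii) In layer 1, $\mathbb E\bar u_a(i)=u_a(i)$. For $b$ in layer $l+1$,*
$$\mathbb E\bar u_b(i)=\sum_{i'}\mathbf P_b(i,i')\,\mathbb E_{a\sim q_l}\big[H(b,a)\,\mathbb E\bar\sigma_a(i')\big].$$

*Proof. Construction.* Put $\beta=\eta/(40L)$ and $m=\lceil1600L/\eta^2\rceil$. For each $l<L$, draw $a_{l,1},\dots,a_{l,m}\sim q_l$, all independently. Define
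$$\hat{\mathbf w}_a=\omega_a\ \text{ in layer }1,\qquad\hat{\mathbf w}_b=m^{-1/2}\big(H(b,a_{l,p})\big)_{p\le m}\ \text{ in layer }l+1.$$
By (3), $\mathbb E\|\hat{\mathbf w}_b\|^2\le1$ for every fixed unit $b$.

The sketch records the heads of the sampled units in $\zeta$. This is allowed because they are independent and uniform. For every sampled unit it also contains the message of Lemma A.3 for $\hat{\mathbf w}_{a_{l,p}}$, with fresh coins and noise. Call the resulting decoder $\hat\sigma_{l,p}$. No transmitted vector depends on the Gaussian noise, and the cost is $\lesssim Lm\ell_n$.

The decoder starts from $\hat{\mathbf z}_0(i)=\mathbf x_i/B$. For $a$ in layer $l$, it computes
$$\hat{\mathbf y}_a(i)=\sum_{i'}\mathbf P_a(i,i')\hat{\mathbf z}_{l-1}(i'),\qquad\hat{\mathbf z}_l(i)=m^{-1/2}\big(\hat\sigma_{l,p}(\hat{\mathbf y}_{a_{l,p}}(i))\big)_{p\le m}.$$
The vector $\hat{\mathbf y}_a$ depends on $a$ only through its head.

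*Error.* Put $\hat u_a(i)=\langle\hat{\mathbf w}_a,\hat{\mathbf y}_a(i)\rangle$. Let $\rho_l$ be the largest value of $\|\hat u_a(i)-u_a(i)\|_{\rm rms}$ over nodes and units of layer $l$. We show by induction that
$$\mathbb E\|\hat{\mathbf z}_{l-1}(i)\|^2\le16,\qquad\rho_l\le4(l-1)\beta+4\sqrt{(l-1)/m}\le\eta/5.\tag{5}$$
This is clear for $l=1$. Assume it for $l$. By convexity, $\mathbb E\|\hat{\mathbf y}_a(i)\|^2\le16$. For a fixed unit $a$ of layer $l$, a fresh decoder for $\hat{\mathbf w}_a$ therefore satisfies
$$\mathbb E\hat\sigma(\hat{\mathbf y}_a(i))^2\le2(1+\rho_l)^2+8\le16.$$
This gives $\mathbb E\|\hat{\mathbf z}_l(i)\|^2\le16$.

Let $\tau_a(i)$ be the conditional mean of this fresh decoder, given all the randomness of the layers below $l$. Lemma A.3 gives $\|\tau_a(i)-\sigma(u_a(i))\|_{\rm rms}\le\rho_l+4\beta$. Under the same conditioning,
$$\langle\hat{\mathbf w}_b,\hat{\mathbf z}_l(i)\rangle=\frac1m\sum_pH(b,a_{l,p})\,\hat\sigma_{l,p}(\hat{\mathbf y}_{a_{l,p}}(i))$$
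is an average of i.i.d. terms with mean $\mathbb E_a[H(b,a)\tau_a(i)]$. Its expected conditional variance is at most $16/m$. By (3) and Minkowski's inequality,
$$\|\langle\hat{\mathbf w}_b,\hat{\mathbf z}_l(i)\rangle-v_b(i)\|_{\rm rms}^2\le(\rho_l+4\beta)^2+16/m.\tag{6}$$
Averaging with $\mathbf P_b$ gives the same bound for $\rho_{l+1}^2$. Since $\sqrt{(x+y)^2+w}\le x+\sqrt{y^2+w}$ for $x,y,w\ge0$, (5) follows.

*Supplements.* Send $\hat{\mathbf w}_a$ with noise $\eta/5$, and let $\bar u_a(i)$ be the inner product of the received vector with $\hat{\mathbf y}_a(i)$. Its rms error is at most $\eta/5+4\eta/5$.

Also send $m$ fresh messages of Lemma A.3 for $\hat{\mathbf w}_a$, and let $\bar\sigma_a(i)$ be the average of their decoders at $\hat{\mathbf y}_a(i)$. Its rms error is at most $\eta/5+4\beta+4/\sqrt m\le\eta$.

Finally, $\mathbb E\bar u_a=\mathbb E\hat u_a$ and $\mathbb E\bar\sigma_a=\mathbb E\tau_a$, which gives (ii). ∎

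**Step 6: Control variates along a random path.** Let $b$ be the $c$-th output unit. Let $\mathcal A$ be the class of functions
$$(\mathbf X,i,\theta)\mapsto|u_b(i)-\theta|,\qquad\theta\in[-1,1].$$
A convex 1-Lipschitz function $\varphi$ on $[-1,1]$ equals a constant plus $\int|\cdot-\theta|\,d\pi(\theta)$. Here $\pi$ is the probability measure on $[-1,1]$ with distribution function $(1+\varphi'_+)/2$ on $[-1,1)$. By (R1) and (R2),
$$\mathfrak R_n(\mathcal F^c_{\rm cvx})\le\Gamma\,\mathfrak R_n(\mathcal A).$$

*The path.* Put $a_L=b$, and draw $a_l\sim q_l$ independently for $l<L$. Put $i_L=i$, and draw the walk $i_{l-1}\sim\mathbf P_{a_l}(i_l,\cdot)$. Define
$$\Pi_l=\prod_{l'=l}^{L-1}H(a_{l'+1},a_{l'}).$$
By (3), $\mathbb E\Pi_l^2\le1$. Conditionally on the path, we apply Step 3 with $J=\lceil\log_2n\rceil$ and
$$u_l=u_{a_l}(i_l),\quad\sigma_l=\sigma\quad(l<L),\qquad u_L=u_b(i)-\theta,\quad\sigma_L=|\cdot|.$$

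*The messages.* Message $j$ contains:

- the heads of $a_1,\dots,a_{L-1}$;
- each $\Pi_l$, sent with noise 1 and received as $\bar\Pi_l$;
- $r$ sketches of accuracy $\eta_j/8$ and, if $j\ge1$, $r$ sketches of accuracy $\eta_{j-1}/8$, which supply the medians;
- one further sketch of accuracy $\eta_j$, which supplies $\bar u_{l,j}$ and $\bar\sigma_{l,j}$.

The sketches are drawn independently, and each carries supplements for $a_1,\dots,a_L$. In layer $L$ the decoder subtracts $\theta$ from its estimates. It does not need $\bar\sigma_{L,j}$, because $\partial_{L+1,j}=0$. The cost is at most $I_j=c_1rL^2\ell_n\eta_j^{-2}$ for a universal $c_1$.

The law of the walk depends only on the input and the transmitted heads. We can therefore define the decoders
$$\psi_0=\mathbb E_{\rm walk}\big[\bar\Pi_1G_{1,0}\bar u_{1,0}-\theta G_{L,0}\big],\qquad\psi_j=\mathbb E_{\rm walk}\sum_{l=1}^L\bar\Pi_lT_{l,j}\quad(j\ge1).$$

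*Second moments.* We have $\mathbb E\psi_0^2\lesssim1$. By Jensen's inequality, Cauchy–Schwarz and Lemma A.2(b),
$$\sum_{j\ge1}\eta_j^{-2}\mathbb E\psi_j^2\le L\sum_l\mathbb E\Big[(\Pi_l^2+1)\sum_{j\ge1}\eta_j^{-2}\mathbb E(T_{l,j}^2\mid\text{path})\Big]\lesssim L^2.$$
So we may take $V\lesssim rL^4\ell_n$ in Lemma A.1.

*Means.* Let $l\ge2$. The factor $\Pi_l\partial_{l,j}$ depends only on $(a_{l'},i_{l'})_{l'\ge l}$ and on the medians of those layers. Conditioning on these and using Lemma A.4(ii), we get
$$\mathbb E\big[\Pi_l\partial_{l,j}\bar u_{a_l}(i_l)\big]=\mathbb E\big[\Pi_{l-1}\partial_{l,j}\bar\sigma_{a_{l-1}}(i_{l-1})\big].$$
The sum over $l$ in $\mathbb E\psi_j$ therefore telescopes, and
$$\mathbb E\psi_j=\mathbb E[\Pi_1\partial_{1,j}u_1]-\theta\,\mathbb E\partial_{L,j}.$$
The sum over $j$ telescopes as well. With $A_l=\mathbb E[\Pi_lG_{l,J}u_{a_l}(i_l)]$, we obtain
$$\sum_{j=0}^J\mathbb E\psi_j=A_1-\theta\,\mathbb EG_{L,J}.$$
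By (3), $A_{l+1}=\mathbb E[\Pi_lG_{l+1,J}\sigma(u_l)]$ for $l<L$. Lemma A.2(a) then gives $|A_{l+1}-A_l|\lesssim\eta_J$. It also gives
$$A_L-\theta\,\mathbb EG_{L,J}=\mathbb E[s_{L,J}u_L]=|u_L|+\mathcal O(\eta_J).$$
So the bias is $\lesssim L/n$, and Lemma A.1 yields
$$\mathfrak R_n(\mathcal A)\lesssim\frac Ln+L^2\sqrt{\frac{Jr\ell_n}n}\lesssim\frac{L^2\ln n\,\ln(L\ln n)}{\sqrt n}.\qquad∎$$

## B Proof of Theorem 3.1(b)

For every $L\ge2$ we construct a tree of inputs $\mathbf X_t^*$, each with identical rows, such that
$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_t\epsilon_t|f_i^c(\mathbf X_t^*)|\gtrsim\frac{\Gamma\ln n}{\sqrt n}.\tag{7}$$
For $L\ge3$ the networks we use have nonnegative outputs, so the same construction proves Theorem 3.1(b).

Let $\kappa=\lfloor\frac14\log_2n\rfloor$ and $d=2^\kappa$. For large $n$ we have $\kappa^2d^3\le n$. Dyadic subintervals of $[d]$ are always processed in order of increasing length.

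**Step 1: The outer game.** Split $\mathbb R^{2d^2}$ into $d$ blocks of length $2d$. To each dyadic interval $I\subset[d]$ we attach a matrix $\mathbf Q_I$, which is a row of $|I|$ orthogonal $2d\times2d$ blocks. For singletons it is the identity.

Suppose $I$ has halves $I',I''$. Step 2 produces a matrix $\mathbf V_I\in\{\pm1\}^{d\times d}$. If $\|\mathbf V_I\|_{\rm op}\le8\sqrt d$, let $\mathbf O_I$ be an orthogonal $2d\times2d$ matrix with upper left block $\mathbf V_I/(8\sqrt d)$. Every contraction has such a dilation. Otherwise let $\mathbf O_I$ be the identity. Put
$$\mathbf Q_I=[\mathbf Q_{I'},\ \mathbf O_I\mathbf Q_{I''}].$$
At the end, put $\mathbf W=\mathbf Q_{[d]}/(\sqrt2d)$, so that $\|\mathbf W\|_F=1$.

For unit vectors $\mathbf y,\mathbf z\in\mathbb R^d$, padded with zeros to length $2d$, define
$$\mathbf x_I(\mathbf y,\mathbf z)=|I|^{-1/2}\big(\mathbf Q_{I'}^\top\mathbf y,\ \mathbf Q_{I''}^\top\mathbf z\big),\qquad\alpha_I=\frac{\sqrt{|I|}}{2d}.$$
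The vector $\mathbf x_I$ is placed on the blocks in $I$. It is a unit vector, and it is known before $\mathbf V_I$ is chosen.

The restriction of $\mathbf Q_{[d]}$ to the blocks in $I$ is an orthogonal matrix times $\mathbf Q_I$. Also $\mathbf Q_I\mathbf x_I=\frac12\sqrt{|I|}\,(\mathbf y+\mathbf O_I\mathbf z)$. Whatever happens later in the game, we therefore have
$$\|\mathbf W\mathbf x_I(\mathbf y,\mathbf z)\|=\alpha_I\sqrt{1+\mathbf y^\top\mathbf O_I\mathbf z}.\tag{8}$$

**Step 2: The inner game.** We build row $p$ of $\mathbf V_I$ from sign vectors $\mathbf s_E\in\{\pm1\}^E$, indexed by dyadic intervals $E\subset[d]$. For singletons, $\mathbf s_E=1$.

Suppose $E$ has halves $E',E''$. Let $\mathbf z=|E|^{-1/2}(\mathbf s_{E'},\mathbf s_{E''})$, supported on $E$. Put $m=d^3/(|I||E|)$, and let $\nu$ be the largest odd integer not exceeding $n/(\kappa^2m)$. The tree presents the point
$$\big(\mathbf x_I(\mathbf e_p,\mathbf z),\ \alpha_I\big)$$
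for $\nu$ consecutive rounds. With $\Sigma$ the sum of the $\epsilon_t$ over these rounds, put
$$\mathbf s_E=\big(\mathbf s_{E'},\ \operatorname{sign}(\Sigma)\,\mathbf s_{E''}\big).$$
Row $p$ of $\mathbf V_I$ is $\mathbf s_{[d]}$. Its restriction to $E$ is $\pm\mathbf s_E$, so
$$|\mathbf e_p^\top\mathbf V_I\mathbf z|=\sqrt{|E|}\,\mathbf 1\{\Sigma>0\}.\tag{9}$$
There are $\kappa^2$ pairs of lengths $(|I|,|E|)$, and exactly $m$ triples $(I,p,E)$ for each pair. The game thus uses at most $n$ rounds. The remaining rounds present the zero point.

**Step 3: The gain.** Let $\Omega$ be the event that $\|\mathbf V_I\|_{\rm op}\le8\sqrt d$ for all $I$.

Since $\nu$ is odd, the variables $\operatorname{sign}(\Sigma)$ are independent uniform signs. The rows of $\mathbf V_I$ are therefore independent and uniform among sign vectors with first entry $1$. Multiplying the rows by independent signs preserves the operator norm and gives a matrix with i.i.d. entries. That norm is at most twice the maximum of the bilinear form over two $\frac14$-nets of size $9^d$. Hoeffding's inequality now gives
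$$\mathbb P(\Omega^c)\le d\cdot81^de^{-8d}\le de^{-3d}.$$

Put $F(\mathbf x,\alpha)=\|\mathbf W\mathbf x\|-\alpha$. We combine (8) and (9) with $|\sqrt{1+\tau}-1|\ge|\tau|/3$ for $|\tau|\le1$. On $\Omega$, at the point of a triple $(I,p,E)$, we get $F=0$ if $\Sigma<0$, and $|F|\ge1/(48\sqrt m)$ if $\Sigma>0$. Hence, on $\Omega$,
$$\sum_t\epsilon_t|F(\mathbf x_t,\alpha_t)|\ge\Theta:=\sum_{(I,p,E)}\frac{\Sigma_+}{48\sqrt m}.$$
Khintchine's inequality gives $\mathbb E\Sigma_+\gtrsim\sqrt\nu$, and $\nu\ge n/(3\kappa^2m)$. Each pair of lengths therefore contributes $\gtrsim\sqrt n/\kappa$ to $\mathbb E\Theta$. Since $\Theta\le n$ and $d\ge n^{1/4}/2$, for large $n$ we obtain
$$\mathbb E[\Theta\mathbf 1_\Omega]\gtrsim\kappa\sqrt n.\tag{10}$$

**Step 4: Realization by a GAT.** Fix $\epsilon\in\Omega$. For independent standard Gaussian vectors $\gamma_a$, put
$$\tilde F(\mathbf x,\alpha)=\frac{\sqrt{2\pi}}{n^2}\sum_{a=1}^{n^2}\sigma(\langle\mathbf W^\top\gamma_a,\mathbf x\rangle)-\sigma(\alpha).$$
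At each presented point, $\tilde F$ has mean $F$ and variance at most $\pi/n^2$. Also $\mathbb E\|\mathbf W^\top\gamma_a\|\le1$. By Markov's inequality, some draw satisfies both
$$\sum_t|\tilde F-F|(\mathbf x_t,\alpha_t)\le3\sqrt\pi,\qquad n^{-2}\sum_a\|\mathbf W^\top\gamma_a\|\le3.$$
For this draw, the sum over hidden units of the absolute outer weight times the norm of the inner weight is below $9$. After rescaling each unit, $\tilde F/9$ is a two-layer ReLU network with both Frobenius norms at most $1$.

For $L\ge3$, the identity $|x|=\sigma(x)+\sigma(-x)$ realizes $|\tilde F|/18$ with three layers of norm at most $1$. Further layers pass this nonnegative value on unchanged.

Let every row of $\mathbf X_t^*$ be $B(\mathbf x_t,\alpha_t)/\sqrt2$, padded with zeros. All nodes then have the same features in every layer, so the attention matrices have no effect. In layer $l$, give every head $M_l$ times the weights just described. For $l\ge2$, spread these weights over the $K$ identical incoming heads with a factor $K^{-1/2}$. This respects the norm constraints and multiplies the output by $\sqrt K$ in each such layer.

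The resulting GAT outputs $\Gamma\tilde F/(9\sqrt2)$ if $L=2$, and $\Gamma|\tilde F|/(18\sqrt2)$ if $L\ge3$. Outside $\Omega$ we use the zero network. Now (10) gives (7). ∎

## C Proof of Theorem 3.2 and Proposition 3.3

Let $\mathcal G_{\mathcal F}=\{g_f:f\in\mathcal F\}$. The next lemma is a tail form of sequential symmetrization (compare Rakhlin & Sridharan, 2017).

**Lemma C.1.** *With probability at least $1-\delta$, $\ \Delta_n\le2\mathfrak R_n(\mathcal G_{\mathcal F})+\sqrt{\ln(1/\delta)/(2n)}$.*

*Proof.* The losses are bounded and continuous in the parameters. By separability and a monotone limit, it suffices to treat a finite class. Write $\mathbf g(z)=(g_f(z))_f$. For $h\in\mathbb R^{\mathcal F}$, define
$$U_t(h)=\sup_{\text{trees of depth }n-t}\mathbb E\max_f\Big[h(f)+\sum_{s=1}^{n-t}\epsilon_sg_f(z_s)\Big].$$
The function $U_t$ is convex and 1-Lipschitz in the supremum norm. Joining two trees at a root $z$ shows that
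$$\tfrac12U_t(h+\mathbf g(z))+\tfrac12U_t(h-\mathbf g(z))\le U_{t-1}(h).$$

Let $\mathbf g_t=\mathbf g(\mathbf X_t,\mathbf Y_t)$, let $\mathbb E_{t-1}$ denote conditioning on $\mathcal H_{t-1}$, and put $h_t=\frac12\sum_{s\le t}(\mathbb E_{s-1}\mathbf g_s-\mathbf g_s)$. By convexity and Jensen's inequality,
$$\mathbb E_{t-1}U_t(h_t)\le\tfrac12\mathbb E_{t-1}\big[U_t(h_{t-1}+\mathbf g_t)+U_t(h_{t-1}-\mathbf g_t)\big]\le U_{t-1}(h_{t-1}).$$
So $U_t(h_t)$ is a supermartingale that starts at $n\mathfrak R_n$ and ends at $n\Delta_n/2$. Given $\mathcal H_{t-1}$, its next value lies in an interval of length $1/2$. The Azuma–Hoeffding inequality completes the proof. ∎

*Proof of Theorem 3.2(a).* Subadditivity over $c$, together with (R2) for the average over nodes, gives $\mathfrak R_n(\mathcal G_{\mathcal F})\le L_g\sum_c\mathfrak R_n(\mathcal F^c_{\rm cvx})$. Apply Theorem 3.1(a) and Lemma C.1. ∎

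*Proof of Theorem 3.2(b).* Let $\mathcal H_t$ be generated by $\epsilon_1,\dots,\epsilon_t$, and let all labels be zero. Put $\mathbf X_t=\mathbf X_t^*$ if $\epsilon_t=-1$, and $\mathbf X_t=0$ otherwise. Since $f(0)=0$, the $t$-th summand of $\Delta_n$ is $\epsilon_t|f_i^1(\mathbf X_t^*)|/(4\Gamma)$. The claim follows from (7). ∎

*Proof of Proposition 3.3.* Let $\Psi(x)=\exp(x_+^2/(4n))$. In the notation of §A, let $\Phi_l$ be the supremum over nonrandom points of
$$\mathbb E\Psi\Big(\sup\sum_t\epsilon_tv_b(i_t)\Big),$$
where the inner supremum is over networks and units $b$ of layer $l+1$.

The identity $e^{\|\mathbf v\|^2/2}=\mathbb Ee^{\langle\gamma,\mathbf v\rangle}$ and Jensen's inequality give $\Phi_0\le\mathbb Ee^{\gamma_1^2/4}=\sqrt2$.

For $l\ge1$, (3) bounds the inner supremum by $(\frac1K\sum_kY_k^2)^{1/2}$. Here $Y_k$ is the supremum of $|\sum_t\epsilon_t\sigma(u_a(i_t))|$ over networks and units of head $k$ in layer $l$. By convexity it suffices to bound each $\mathbb E\Psi(Y_k)$.

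Removing the absolute value costs a factor $2$. Next we remove $\sigma$ by the contraction inequality
$$\mathbb E\Psi\Big(\sup_u\sum_t\epsilon_t\sigma(u_t)\Big)\le\mathbb E\Psi\Big(\sup_u\sum_t\epsilon_tu_t\Big),$$
which holds for convex nondecreasing $\Psi$ (Ledoux & Talagrand, 1991, Eq. (4.20)). Drawing one neighbor for each $t$ and applying Jensen's inequality removes $\mathbf P_{(l,k)}$.

Thus $\Phi_l\le2\Phi_{l-1}$, and $\Phi_{L-1}\le2^L$. A last use of Jensen's inequality gives the bound $2\Gamma\sqrt{L\ln2/n}$. ∎

## D Proof of Theorem 4.1

We may assume $L\le n$ and $e^S\le n$, since otherwise the bound is trivial. The normal form (3) still holds, with $p$ in place of $\mathbf P$. The scores of a head in layer $l$ are $\phi(S_l(v_\alpha(i)+v_{\alpha'}(i')))$, where $\alpha,\alpha'$ are two additional units with $\|\omega_\alpha\|,\|\omega_{\alpha'}\|\le1$.

**Step 1: The sketch.** We repeat Lemma A.4 with $\beta=\eta e^{-6S}/(32L)$ and $m=\lceil256Le^{12S}/\eta^2\rceil$, making two changes.

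1. We send $\hat{\mathbf w}_\alpha$ with noise $\beta$ for each of the at most $2KL$ score units. The decoder takes its inner product with $\hat{\mathbf z}_{l-1}(i)$ and clips the result to $[-1,1]$. From these values it forms attention weights $\hat p$, which it uses to compute $\hat{\mathbf y}_a$.
2. We apply Lemma A.3 to $e^{S_l}\hat{\mathbf w}_a$ and evaluate the decoder at $e^{-S_l}\hat{\mathbf y}_a$.

Within a row, the true scores vary by at most $2S_l$. So do the estimated scores, and so does every convex combination of the two. All the corresponding attention weights are thus at most $e^{2S_l}\mathbf P(i,i')$. Differentiating the softmax along the segment between the two score vectors gives
$$\sum_{i'}|\hat p-p|(i,i')\le2e^{2S_l}\sum_{i'}\mathbf P(i,i')\,|\text{score error at }(i,i')|.\tag{11}$$

Assume inductively that $\mathbb E\|\hat{\mathbf z}_{l-1}(i)\|^2\le16$. Then $\mathbb E\|e^{-S_l}\hat{\mathbf y}_a(i)\|^2\le16$. Let $\rho_l'$ be the largest rms error of $\langle\hat{\mathbf w}_a,\hat{\mathbf z}_{l-1}(i)\rangle$ as an estimate of $v_a(i)$, over all nodes and all units of layer $l$, including score units. Each score then has rms error at most $2S_l(\rho'_l+4\beta)$.

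Split $\hat u_a-u_a$ into the error of the values, averaged with $\hat p$, and the error of the attention weights. By (11) and $|v_a|\le1$,
$$\rho_l\le e^{S_l}\rho_l'+4S_le^{2S_l}(\rho_l'+4\beta)\le e^{6S_l}(\rho_l'+4\beta).$$
As long as $\rho_l\le1$, the proof of (6) is unchanged. It gives $\mathbb E\|\hat{\mathbf z}_l(i)\|^2\le16$ and $(\rho'_{l+1})^2\le(\rho_l+4\beta)^2+16/m$. Since $\rho_1'=0$, induction yields
$$\rho_l\le e^{6(S_1+\dots+S_l)}\big(8l\beta+4\sqrt{l/m}\big)\le\eta/2.$$

Finally, send $\hat{\mathbf w}_b$ with noise $\eta e^{-S}/8$ for the $C$ output units. After multiplying by $\Gamma$ and clipping to $[-\Gamma,\Gamma]$, the decoder has estimates of all $f_i^c$ with rms error at most $\Gamma\eta$. The total cost is
$$\lesssim Lme^{2S}\ell_n+\frac{KL}{\beta^2}+\frac{Ce^{2S}}{\eta^2}\lesssim\frac{I_*}{\eta^2},\qquad I_*=Ce^{14S}L^2(\ell_n+KL).$$
If $S=0$, no score units are sent and the term $KL$ is absent.

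**Step 2: Chaining.** Let $\hat f^{(j)}$ be this estimate at accuracy $\eta_j$, for $0\le j\le J=\lceil\log_2n\rceil$, and let $\hat f^{(-1)}=0$. Message $j$ carries $\hat f^{(j)}$ and $\hat f^{(j-1)}$. Its decoder is $\psi_j=g_{\hat f^{(j)}}-g_{\hat f^{(j-1)}}$, which satisfies $\|\psi_j\|_{\rm rms}\le3L_g\Gamma\sqrt C\eta_j$.

The sum $\sum_j\mathbb E\psi_j$ is within $L_g\Gamma\sqrt C/n$ of $g_f$ minus the loss of the zero forecast. The latter does not depend on $f$. By (R1) and Lemma A.1 with $V\lesssim JI_*CL_g^2\Gamma^2$,
$$\mathfrak R_n(\mathcal G_{\mathcal F})\lesssim CL_g\Gamma\,e^{7S}\,\frac{L\sqrt{\ell_n+KL}\,\ln n}{\sqrt n}.$$
Lemma C.1 completes the proof. ∎
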